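\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\sm}{\mathfrak{s}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}.}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Eventual Convexity and Non-Oscillation of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convergent runs of gradient descent with a fixed learning rate $\eta$ on a real analytic loss, with no assumption of convexity, non-degeneracy or genericity. Let $\Lambda$ be the largest eigenvalue of the Hessian at the limit. We prove that if $\eta\Lambda<2$, then the loss curve is eventually convex and the curvature of the loss along its gradient is eventually positive, as Milne observed in experiments on neural networks. This follows from a version, for the algorithm itself, of the Kurdyka--Moussu finiteness conjecture for gradient flows. If $\eta\Lambda<1$, the iterates enter and leave each subanalytic set only finitely often, so their directions of approach converge. If $\eta\Lambda<2$, they are exponentially close to a sequence with this property. Both thresholds are sharp.
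\end{abstract}

\section{Introduction}

After an irregular start, the training curve of a neural network usually looks convex, although the loss function is not. Must this happen? Could gradient descent pass through infinitely many plateaus, or circle its limit forever? This paper answers these questions for every analytic loss.

Milne \cite{Milne} tracked, up to a factor of two, the normalized second derivative
\begin{equation}
Q(W)=\frac{\nabla\ell(W)^T\,\mathbf{H}(\ell)(W)\,\nabla\ell(W)}{|\nabla\ell(W)|^2}\label{eq:Q}
\end{equation}
along training runs, where $\ell$ is the loss and $\mathbf{H}(\ell)$ its Hessian. In every run there was a time after which $Q$ stayed positive, and he asked where lower bounds on $Q$ hold. Near a non-degenerate minimum the answer is clear. Near a degenerate critical point the Hessian can be indefinite in every neighbourhood, and the {\L}ojasiewicz inequality controls sums of steps but does not compare one step with the next.

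For gradient \emph{flow}, eventual convexity follows from the finiteness conjecture of Kurdyka and Moussu, which says that a convergent analytic gradient trajectory enters and leaves each subanalytic set finitely often. It is stated in \cite{KMP}, where Thom's weaker conjecture on the limit of secants is proved, and proofs of it have recently appeared \cite{NO1,NO2}. These results do not transfer to a fixed learning rate. The iterates do not lie on a flow line, and an arbitrarily small perturbation can destroy non-oscillation. Indeed, Section \ref{sec:examples} gives a cubic loss on which gradient descent, at a stable learning rate, approaches a non-degenerate minimum from chaotically varying directions.

Our contribution is to determine when the algorithm is as regular as the flow. With $\eta$ and $\Lambda$ as in the abstract, we prove that
\begin{enumerate}
\item if $\eta\Lambda<1$, the iterates do not oscillate with respect to any subanalytic set,
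\item if $\eta\Lambda<2$, this remains true up to an exponentially small error, the loss curve is eventually convex, and $Q$ is eventually positive, and
\item the first statement fails at $\eta\Lambda=1$ and the second fails at $\eta\Lambda=2$.
\end{enumerate}
For networks with analytic activations and weight decay, the results hold for all architectures, data and initializations. For ReLU networks they hold along convergent runs whose activation pattern settles. They do not cover the mini-batch noise present in Milne's experiments.

\subsection{Related Work}

Barzilai, Shamir and Zamani \cite{BSZ} ask when gradient descent on a \emph{convex} function has a convex loss curve, and show that this can fail for learning rates that still give monotone convergence. Our conclusion concerns late times only, but it needs no convexity and covers the whole stable range. Convergence and rates for descent sequences of analytic functions are proved in \cite{AMA,AB}. We know of no earlier proof, in this generality, even of Thom's conjecture for gradient descent.

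We use neither the results nor the proofs of \cite{NO1,NO2}, and the methods may overlap. Several of our tools adapt known ideas. Lyapunov functions built from points of least gradient come from \cite{Kur,DK}, and the finite total motion of a definable family of sets from \cite{DD}. The separation of radial and spherical motion follows \cite{KMP}. Ordered fields of sequences were studied by Boshernitzan \cite{Bos}, and their ranks are modelled on \cite{Ros}. The role of nested balls with empty intersection, and the obstruction caused by iterated logarithms, are familiar from asymptotic differential algebra \cite{ADH}.

\section{Summary of Results}

Throughout, $\ell$ is real analytic near $W^*\in\RR^m$, the learning rate $\eta>0$ is fixed, and
\[
W_{k+1}=W_k-\eta\nabla\ell(W_k),\qquad W_k\to W^*.
\]
We write $\Lambda$ for the largest eigenvalue of $\mathbf{H}(\ell)(W^*)$. The point $W^*$ need not be isolated or a local minimum. A sequence is \emph{exponentially small} if it is $O(\vartheta^k)$ for some $\vartheta<1$. A sequence tending to $W^*$ is \emph{non-oscillating} if each subanalytic subset of $\RR^m$ contains its $k$th term either for all large $k$ or for no large $k$.

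\begin{theorem}\label{the:nonosc}
If $\eta\Lambda<1$, then $(W_k)$ is non-oscillating. If $\eta\Lambda<2$, then $(W_k)$ differs from a non-oscillating sequence by an exponentially small amount.
\end{theorem}

Theorem \ref{the:field} is a stronger form of this statement, from which we deduce the following. Here $\Delta a_k=a_{k+1}-a_k$.

\begin{theorem}\label{the:convex}
Suppose that $\eta\Lambda<2$ and that $(W_k)$ is not eventually constant. Put $\gamma_k=\ell(W_k)-\ell(W^*)$.
\begin{enumerate}
\item[(a)] For each $j\geq0$ we have $(-\Delta)^j\gamma_k>0$ for all large $k$. In particular the loss curve is eventually strictly convex. Also, $|\nabla\ell(W_k)|$ is eventually strictly decreasing.
\item[(b)] $\liminf_k \eta k\,Q(W_k)\geq1$. If $W_k-W^*$ is exponentially small then $\liminf_k Q(W_k)>0$, and otherwise $Q(W_k)\to0$.
\item[(c)] If $\eta\Lambda<1$, or if $W_k-W^*$ is not exponentially small, then the directions of $W_k-W^*$ and of $\nabla\ell(W_k)$ converge.
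\end{enumerate}
\end{theorem}

The argument runs as follows. In Section \ref{sec:fields} we fix a maximal field $K$ of non-oscillating sequences. Gradient descent remains gradient descent, for a time-dependent loss, after we subtract a sequence from $K$ and divide by another. Using the estimates of Section \ref{sec:onestep}, we show in Section \ref{sec:leading} that the error of any approximation from $K$ has a leading term in $K$, so the approximation can be improved. In Section \ref{sec:nonosc} we show that if no approximation were exact, $K$ could be enlarged. Section \ref{sec:examples} shows that the results are sharp. Proofs are in the Appendix.

\section{Theoretical Results}

Adding a variable on which $\ell$ does not depend, we may assume $m\geq2$. Set
\[
x_k=W_k-W^*,\qquad \phi(x)=\tfrac12|x|^2-\eta\,\ell(W^*+x),\qquad M=\mathbf{H}(\phi)(0).
\]
Then $x_{k+1}=\nabla\phi(x_k)$, and the smallest eigenvalue of $M$ is $\mu=1-\eta\Lambda$.

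We identify sequences that agree for large $k$, often omit the index, and write $a^+$ for the shift $(a_{k+1})$. The symbol $\sm$ stands for any absolutely summable sequence, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Positive constants $c,C$ may change from line to line.

\subsection{Fields of Sequences}\label{sec:fields}

\emph{Definable} means definable in the o-minimal structure $\RR_{\mathrm{an}}$. Bounded subanalytic sets are definable, and so is $\phi$ on a small closed ball. We use the monotonicity theorem, smooth cell decomposition, dimension theory and definable choice \cite{vdD}. We also use the \emph{preparation theorem} \cite{LR,DS}: the domain of a definable function $F(p,t)$, with $t\in\RR$, has a finite definable partition on each piece of which
\begin{equation}
F(p,t)=b(p)\,|t-a(p)|^q\,U(p,t),\qquad \tfrac12\leq U\leq2,\label{eq:prep}
\end{equation}
with $a,b,U$ definable and $q$ rational.

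\begin{definition}
A \emph{field of sequences} is a set $K$ of real sequences which is closed under termwise application of all definable functions $\RR^d\to\RR$, and whose elements are each eventually positive, eventually negative or eventually zero. It is \emph{admissible} if it contains the sequence $k$, each element is $O(e^{Ck})$ for some $C$, and each finite subset lies in a shift-closed subfield generated, under definable functions, by finitely many elements.
\end{definition}

The sequences $F(k)$ with $F$ definable form an admissible field. By Zorn's lemma there is a maximal admissible field, and we fix one, $K$. A \emph{$K$-definable} set or function is a sequence of members of a definable family whose parameters lie in $K$. Any first-order statement about such objects is eventually true or eventually false, and witnesses can be chosen in $K$. A \emph{scale} is a positive element $\delta\in K$, and we put $\theta_\delta=\delta^+/\delta$.

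\begin{lemma}\label{lem:field}
\begin{enumerate}
\item[(a)] If $a\in K$ is bounded, then $\Delta a$ is summable. If $a\in K$ is summable and $b\in K$ is not, then $a=o(b)$. Each $\theta_\delta$ has a limit in $(0,\infty)$, which is less than $1$ exactly when $\delta$ is exponentially small.
\item[(b)] If $\delta'=o(\delta)$ are scales, then $\theta_\delta-\theta_{\delta'}$ is positive and not summable, while $(\delta'/\delta)^t(\theta_\delta-\theta_{\delta'})$ is summable for every $t>0$.
\item[(c)] A finitely generated field of sequences has no infinite chain of positive elements $\omega_i$, each tending to $0$, with $\log\omega_{i+1}=o(\log\omega_i)$.
\item[(d)] If $a,b\in K$ and $0<a\asymp1$, then every solution of $z^+=az+b$ lies in $K$.
\item[(e)] If $F$ is a $K$-definable function on a fixed compact set, uniformly bounded and uniformly Lipschitz, then $\max|F^+-F|$ is summable. So is the Hausdorff distance between consecutive terms of a bounded $K$-definable sequence of non-empty compact sets.
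\end{enumerate}
\end{lemma}

\subsection{Estimating One Step}\label{sec:onestep}

Let $\MM$ be a closed ball centred at the origin or a unit sphere of positive dimension, and let $\nabla$ be the gradient along $\MM$. The next lemma collects versions with parameters of classical inequalities of {\L}ojasiewicz type; compare \cite{Kur,DK,KMP}.

\begin{lemma}\label{lem:ineq}
Let $\Psi(t,w)$ and $G(w)$ range over definable families of $C^1$ functions, with $t$ in an open subset of $\RR$ and $w\in\MM$. Below, $C$ is uniform in the family, while $\psi$ and the finite sets $Z$ depend definably on its parameters.
\begin{enumerate}
\item[(a)] $|\partial_t\Psi|\,\dist(t,Z)\leq C(|\Psi|+|w||\nabla\Psi|)$ for some $Z\subset\RR$.
\item[(b)] $\dist(G(w),Z)\leq C|w||\nabla G(w)|$ for some $Z\subset G(\MM)$.
\item[(c)] There is a continuous, strictly increasing $\psi:G(\MM)\to[0,C]$ with $\psi'(G(w))|\nabla G(w)|\geq1$ outside finitely many levels.
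\end{enumerate}
\end{lemma}

Given $G$, $\psi$ and a threshold $\tau>0$, let $\Gamma$ be the graph of $\psi\circ G$ and set
\[
V(w)=\int_{\min G}^{G(w)}\min(\psi'(s),1/\tau)\,ds=\chi(\psi(G(w))).
\]
The function $\chi$, extended by constants to $[0,C]$, is $1$-Lipschitz. It is definable, because $\{\psi'\leq1/\tau\}$ is a finite union of intervals. Note that $\Gamma$ does not depend on $\tau$.

Fix $L$, and suppose that the Hessian of $G$ and $\max G-\min G$ are bounded by $L$. We call $w\to w^+$ a \emph{descent step} if, with $v=|w^+-w|$,
\[
G(w^+)\leq G(w)-v^2/L,\qquad v/L\leq|\nabla G(w)|\leq Lv,
\]
and, when $\MM$ is a ball, $w$ is at distance at least $v$ from its boundary.

\begin{lemma}\label{lem:step}
There are $c,C>0$, depending only on $L$, such that each descent step has these properties.
\begin{enumerate}
\item[(a)] Let $\tilde\Gamma,\tilde\chi,\tilde V$ come from another function and threshold. If the Hausdorff distance $d$ between $\Gamma$ and $\tilde\Gamma$ is at most $c(v+\tau)$, then
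\[
\tilde V(w^+)\leq V(w)-cv+C\tau+d+\max|\tilde\chi-\chi|.
\]
\item[(b)] Suppose $G(w)\leq s$, and $|\nabla G|\geq\beta>0$ on $\{G=s\}$. Then $G<s$ at all points within $c(v+\beta+s-G(w))$ of $w^+$.
\end{enumerate}
\end{lemma}

\subsection{Leading Terms}\label{sec:leading}

In Lemmas \ref{lem:scale}, \ref{lem:leading} and \ref{lem:limit} we assume that
\begin{equation}
\mu>0,\quad\text{or else}\quad\mu>-1\text{ and $x-\bar x$ is not exponentially small for any }\bar x\in K^m.\tag{$*$}
\end{equation}
For $\bar x\in K^m$ tending to $0$, put $y=x-\bar x$ and $\bar\phi(y)=\phi(\bar x+y)-\langle\bar x^+,y\rangle$. Then $\bar\phi$ is $K$-definable and $y^+=\nabla\bar\phi(y)$.

\begin{lemma}\label{lem:scale}
If $\delta$ is a bounded scale and $y=O(\delta)$, then $\Delta(y/\delta)$ is summable. Moreover, for each non-summable scale $\beta$ there is $g\in K$ with
\begin{equation}
\bar\phi(y)-\tfrac12\theta_\delta|y|^2=g+o(\beta\delta^2).\label{eq:pin}
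\end{equation}
\end{lemma}

Thus $y/\delta$ converges. The limit could still be zero for every such $\delta$, if $|y|$ fell between the scales of $K$ or oscillated among them. The next lemma excludes both possibilities.

\begin{lemma}\label{lem:leading}
If $x\neq\bar x$, there is a scale $\delta$ such that $(x-\bar x)/\delta$ has a non-zero limit.
\end{lemma}

The proof shows that the direction of $y$ performs descent on the sphere. As a result $|y|$ follows, up to summable errors, one of finitely many scalar recursions, which it visits in a fixed order.

\subsection{Non-Oscillation and Convexity}\label{sec:nonosc}

\begin{lemma}\label{lem:limit}
$x\in K^m$.
\end{lemma}

If this failed, Lemma \ref{lem:leading} would give approximations of $x$ with no best one. The proof takes a $K$-definable manifold of least dimension that is closer to $x$ than all of them, reduces the iteration to this manifold, and adjoins an orbit of the reduced iteration to $K$.

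\begin{theorem}[Non-Oscillation]\label{the:field}
If $\eta\Lambda<1$, then $(W_k)\in K^m$. If $\eta\Lambda<2$, then $(W_k)$ is exponentially close to an element of $K^m$.
\end{theorem}

Indeed, the first case is Lemma \ref{lem:limit} with $\mu>0$. If the second failed, then $(*)$ would hold and Lemma \ref{lem:limit} would give $x\in K^m$, a contradiction. Theorem \ref{the:nonosc} follows, since indicator functions of definable sets are definable. Theorem \ref{the:convex} is deduced in the Appendix, and applies to networks as follows.

\begin{corollary}\label{cor:net}
Let $\ell_\lambda$ be the loss of a feed-forward network on any finite data set, with squared error or softmax cross entropy, plus $\frac\lambda2|W|^2$ with $\lambda>0$.
\begin{enumerate}
\item[(a)] Let the activation be analytic, for example tanh, softplus or GELU. Given any $W_0$, let $L$ be the largest Hessian eigenvalue on $\{\ell_\lambda\leq\ell_\lambda(W_0)\}$. If $\eta L<2$, then gradient descent converges, and it either stops or satisfies the conclusions of Theorem \ref{the:convex}. If $\eta L<1$, it is non-oscillating.
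\item[(b)] Let the activation be the ReLU. If $W_k\to W^*$ and the activation pattern is eventually constant, then Theorems \ref{the:nonosc} and \ref{the:convex} apply to the polynomial piece of $\ell_\lambda$ with that pattern. The condition on the pattern holds whenever no pre-activation vanishes at $W^*$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Chaotic Directions at $\eta\Lambda=1$}
On $\RR^2=\mathbb{C}$ take $\ell(z)=\frac12|z|^2-\frac13\operatorname{Re}z^3$ and $\eta=1$. Then $\Lambda=1$ at the origin, and $z_{k+1}=\bar z_k^{\,2}$. Every run with $|z_0|<1$ converges to $0$, and each step multiplies the argument by $-2$. For almost every $z_0$ the directions are therefore dense in the circle, even along each arithmetic progression of times. For $1<\eta\Lambda<2$, a quadratic in one variable already alternates in sign.

\subsection{Non-Convex Curves at $\eta\Lambda=2$}
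Take $\ell(w)=w^2-\frac13w^3$ and $\eta=1$. Then $w_{k+1}=-w_k+w_k^2$ and $w_{k+2}=w_k-2w_k^3+w_k^4$. Small non-zero initializations converge to $0$ with alternating signs and $|w_k|\asymp k^{-1/2}$. Since $\Delta\gamma_k=-\frac43w_k^3+O(w_k^4)$, the loss curve is neither eventually monotone nor eventually convex.

\subsection{The Curvature Bound}
For $\ell(w)=w^p$ with $p\geq4$ even and small $w_0>0$, we have $w_k^{p-2}\sim1/(\eta p(p-2)k)$. Hence $\eta kQ(w_k)\to(p-1)/(p-2)$, and the constant $1$ in Theorem \ref{the:convex}(b) cannot be raised.

\section{Conclusion}

Below the edge of stability, a convergent run of gradient descent on an analytic loss has an eventually convex loss curve, however degenerate its limit. Below half that learning rate, every subanalytic function of the iterates is eventually monotone. The proof gives no bound on when this regime begins. Such a bound, the effect of mini-batch noise, and ReLU runs whose activation pattern never settles are not addressed here.

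\section{Appendix}

We prove the results in the order in which they are needed.

\pf{Lemma \ref{lem:field}}
(a) Each $a\in K$ is eventually monotone, because $\Delta a\in K$. Apply this to $a$, to $a/b$ and to $\theta_\delta$, recalling that $\delta$ and $1/\delta$ are $O(e^{Ck})$.

(b) The sequence $\omega=\delta'/\delta$ decreases to $0$, and $\theta_\delta-\theta_{\delta'}\asymp-\Delta\log\omega\asymp-\Delta(\omega^t)/\omega^t$.

(c) Positive elements modulo $\asymp$ form a vector space over $\mathbb{Q}$. When one generator $z$ is adjoined to a field $K_0$, each new element is comparable to some $b|z-a|^q$ with $a,b\in K_0$, by \eqref{eq:prep}. If neither $|z-a|$ nor $|z-a'|$ is comparable to an element of $K_0$, they are comparable to each other, since $a-a'\in K_0$. So the dimension grows by at most one. The $\omega_i$ would be linearly independent.

(d) For $\kappa\in K$, the difference $z'=z-\kappa$ satisfies $z'^+=az'+b'$ with $b'\in K$. Hence $z'_k/\prod_{j<k}a_j$ is eventually monotone, and $z'$ has an eventual sign. A $K$-definable subset of $\RR$ is a finite union of points and intervals with endpoints in $K\cup\{\pm\infty\}$. So $K$ and $z$ generate a field of sequences, which is closed under the shift. The recursion and the monotonicity of $z'$ show that $|z'|$ is zero or lies between $e^{-Ck}$ and $e^{Ck}$. By \eqref{eq:prep} the new field is admissible, so it equals $K$.

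(e) Choose a maximizer $p$ of $|F^+-F|$ with coordinates in $K$. Then
\begin{equation}
|F^+(p)-F(p)|\leq|\Delta(F(p))|+C|\Delta p|,\label{eq:motion}
\end{equation}
which is summable by (a). For sets, apply this to their distance functions. \qed

\pf{Lemma \ref{lem:ineq}}
Let $F(t)$ range over a definable family. Refine \eqref{eq:prep} into intervals on which $U'$ is continuous, monotone and of constant sign. Let $Z$ consist of their endpoints and the centres $a$. Then $|U'|\dist(t,Z)\leq2$, and so, off $Z$,
\begin{equation}
|F'(t)|\dist(t,Z)\leq C|F(t)|.\label{eq:logder}
\end{equation}
The same follows for vector-valued $F$.

(a) Let $N(t)\in[0,\infty]$ be the least constant with $|\partial_t\Psi|\leq N(t)(|\Psi|+|w||\nabla\Psi|)$ for all $w$. Introduce a parameter $s>0$. Where $N(t)>0$, choose definably a point $w(t)$ at which this inequality fails with the constant $\min(N(t)/2,s)$. We have
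\[
\partial_t\Psi=\tfrac{d}{dt}\Psi(t,w(t))-\langle\nabla\Psi,w'(t)\rangle.
\]
Applying \eqref{eq:logder} to $\Psi(t,w(t))$ and to $w(t)$ gives $\min(N(t)/2,s)\dist(t,Z_s)\leq C$. As $s\to\infty$, the finitely many points of $Z_s$ converge in $[-\infty,\infty]$. Take for $Z$ their finite limits, together with $0$.

(b) Let $w(t)$ minimize $|w||\nabla G|$ on $\{G=t\}$. Then $1=\langle\nabla G,w'\rangle\leq C|\nabla G||w|/\dist(t,Z)$ by \eqref{eq:logder}. Add the endpoints of the interval $G(\MM)$ to $Z$, and discard the points outside it.

(c) Let $w(t)$ minimize $|\nabla G|$ on $\{G=t\}$, so that $|\nabla G||w'|\geq1$. Put $\psi'=\sum_i|w_i'|$ and $\psi(\min G)=0$. Each $w_i$ is bounded and has a bounded number of monotone $C^1$ pieces, so $\psi$ is definable and bounded. \qed

\pf{Lemma \ref{lem:step}}
If $|w'-w^+|\leq d$, the Hessian bound gives
\begin{equation}
|\nabla G(w')|\leq C(v+d),\qquad G(w')\leq G(w)-v^2/L+Cd(v+d).\label{eq:near}
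\end{equation}

(a) There is $w'$ within $d$ of $w^+$ with $|\psi(G(w'))-\tilde\psi(\tilde G(w^+))|\leq d$. Hence $\tilde V(w^+)\leq V(w')+d+\max|\tilde\chi-\chi|$. If $v\leq\tau$, then $G(w')\leq G(w)+C\tau^2$, so $V(w')\leq V(w)+C\tau$, which suffices. If $v>\tau$ and $c$ is small, then $G(w')\leq G(w)-v^2/(2L)$. Follow the geodesic from $w$ in the direction $-\nabla G(w)$ for a small multiple of $v$. Along it $|\nabla G|\leq Cv$, and $G$ takes every value in $[G(w)-v^2/C,G(w)]$. So $\min(\psi',1/\tau)\geq1/(Cv)$ on that interval, and $V(w')\leq V(w)-cv$.

(b) Put $\sigma=s-G(w)$. If the claim fails, then $\sigma\leq L$, and there is $w'$ with $G(w')=s$ at a distance $d\leq c(v+\beta+\sigma)$ from $w^+$. The first bound in \eqref{eq:near} gives $\beta\leq C(v+d)$, so $d\leq Cc(v+\sigma)$. The second then gives $\sigma+v^2/L\leq Cc(v^2+L\sigma)$. For small $c$ this forces $v=\sigma=d=0$, and so $\beta=0$, a contradiction. \qed

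\pf{Lemma \ref{lem:scale}}
The sequence $w=y/\delta$ satisfies
\[
w^+=w-\nabla G(w),\qquad G(w)=\tfrac12|w|^2-\frac{\bar\phi(\delta w)}{\delta\delta^+}.
\]
Let $\MM$ be a large ball if $\delta\to0$. If $\delta\asymp1$ then $w\to0$, and we take a small ball. In both cases the Hessian of $G$ on $\MM$ is as close as we wish to $I-M/\theta_\delta$. By $(*)$, either $\mu>0$, or $\mu>-1$ and $\theta_\delta\to1$. So the Hessian is bounded and at most $(2-c)I$, and $w\to w^+$ is a descent step.

By Lemma \ref{lem:field}(e), the distance $d$ between consecutive graphs $\Gamma$ is summable. Take $\tau=Cd+k^{-2}\in K$. Then $\max|\chi^+-\chi|$ is summable as well, and Lemma \ref{lem:step}(a) gives $V^+(w^+)\leq V(w)-c|\Delta w|+\sm$. Since $V\geq0$, the sequence $\Delta w$ is summable.

Let $Z\subset K$ come from Lemma \ref{lem:ineq}(b). Then $\dist(G(w),Z)$ is summable, so $\liminf|G(w)-g_0|/\beta=0$ for some $g_0\in Z$. For each small real $\varepsilon>0$, the levels $s=g_0\pm\varepsilon\beta$ are at distance $\asymp\beta$ from $Z$, so $|\nabla G|\geq c\beta$ on them. The sets $\{G\geq s\}$ are eventually empty, or move by $o(\beta)$ per step. By Lemma \ref{lem:step}(b), once $G(w)\leq s$ at a late time, this remains true. So $G(w)$ eventually stays on one side of each level, and it must stay between them. Thus $G(w)=g_0+o(\beta)$. Multiplying by $-\delta\delta^+$ gives \eqref{eq:pin}. \qed

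\pf{Lemma \ref{lem:leading}}
Let $D$ be the set of scales with $y=O(\delta)$. By Lemma \ref{lem:scale}, it suffices to derive a contradiction from the assumption that $y=o(\delta)$ for every $\delta\in D$.

Put $r_k=|y_k|$ and $e=\nabla\bar\phi(0)\in K^m$, so that $y^+=e+My+o(|y|)$. If $e\neq0$ then $|e|\notin D$, since otherwise $e=o(|e|)$. If $e=0$ and $\mu>0$, then $r_{k+1}\geq\mu r_k/2$. Together with $(*)$, this shows that some scale is not in $D$.

A \emph{neck} is a set $\{z=(k,r): k\geq k_0,\ \delta_-\leq r\leq\delta_+\}$ with $\delta_-\notin D$ and $\delta_+\in D$. For large $k$, the point $z_k=(k,r_k)$ lies in it whenever $r_k\geq\delta_-$. A \emph{stay} is an interval of times at which $z_k$ is in the neck. Every $K$-definable set of values of $r$ contains or misses some neck. So the $K$-definable functions of $r$, identified when they agree on a neck, form an ordered field $E\supset K$, in which $r$ is not comparable to any element of $K$. The estimates below hold on a small enough neck, and $o(\cdot)$ refers to shrinking the neck. With a prime denoting $\partial_r$, \eqref{eq:logder} gives
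\begin{equation}
|rh'|\leq C|h|\quad\text{for }h\in E,\qquad rh'=o(1)\quad\text{for bounded }h\in E.\label{eq:neck}
\end{equation}
The second estimate is the first applied to $h$ minus its real limit. On the neck, $e=o(r)$.

\step{Step 1: consecutive radii.}
We claim there is a real $\vartheta>\max(0,-\mu)$ with $\vartheta r_k\leq r_{k+1}\leq Cr_k$ whenever $z_k$ is in the neck. This is clear if $\mu>0$. Otherwise choose $\vartheta\in(-\mu,1)$ such that $\vartheta^2$ is not an eigenvalue of $M^2$. If $z_k$ is in the neck then $r_{k-1}\geq cr_k$, and
\begin{equation}
r_{k+1}^2-2\vartheta^2r_k^2+\vartheta^4r_{k-1}^2=|(M^2-\vartheta^2)y_{k-1}|^2+o(r_{k-1}^2)>0.\label{eq:three}
\end{equation}
So $r_k\geq\vartheta r_{k-1}$ implies $r_{k+1}\geq\vartheta r_k$. By $(*)$ we may take $\theta_{\delta_-}>\vartheta$, and then $r_k\geq\vartheta r_{k-1}$ at each entry into the neck. During an infinite stay it holds at some time, because $y$ is not exponentially small. This proves the claim.

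\step{Step 2: descent on the sphere.}
Put $w_k=y_k/r_k$, $v_k=|\Delta w_k|$, and $G_z(w)=-\bar\phi(rw)/r^2$ for $|w|=1$. The first two derivatives of $G_z$ are bounded. Since $\nabla\bar\phi(r_kw_k)=r_{k+1}w_{k+1}$, Taylor's formula gives
\[
G_{z_k}(w_k)-G_{z_k}(w_{k+1})\geq\tfrac12\big(r_{k+1}/r_k+\mu-o(1)\big)v_k^2\geq cv_k^2.
\]
Also $\langle w_k,w_{k+1}\rangle\geq\min(0,\mu/\vartheta)-o(1)$, so the angle between these vectors stays away from $\pi$. The norm $|\nabla G_{z_k}(w_k)|$ is $r_{k+1}/r_k$ times its sine, hence $\asymp v_k$. Thus $w_k\to w_{k+1}$ is a descent step.

Lemma \ref{lem:ineq}(b) gives $f_1<\dots<f_p$ in $E$, each a value of $\bar\phi$ on the sphere of radius $r$, with
\begin{equation}
\min_j|\bar\phi(rw)-f_j|\leq Cr^2|\nabla G_z(w)|.\label{eq:branch}
\end{equation}
Apply Lemma \ref{lem:ineq}(a) to $\bar\phi(rw)-f_j(r)$. The radial derivative of $\bar\phi$ at $y_k$ is $r_{k+1}(1-v_k^2/2)$, so for every $j$,
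\begin{equation}
|r_{k+1}-f_j'(z_k)|\leq C\big(r_kv_k+|\bar\phi(y_k)-f_j(z_k)|/r_k\big).\label{eq:radial}
\end{equation}

\step{Step 3: model recursions.}
Fix $j$. Let $R_j$ be the point of $[\vartheta r,Cr]$ nearest to $f_j'$, with $C$ from Step 1, and let $X_j(k,r)=(k+1,R_j(k,r))$. Since $\delta^+\asymp\delta$ for all scales, $X_j$ maps a small enough neck into any given one. Let $I_j$ consist of the elements of $E$ dominated by a finite sum of terms $|h\circ X_j-h|$ with $h\in E$ bounded. Put $u_k=|r_{k+1}-R_j(z_k)|/r_k$. The right side of \eqref{eq:radial} also bounds $r_ku_k$.

By \eqref{eq:neck}, $h(z_{k+1})=h(X_jz_k)+o(u_k)$ for bounded $h$. Since $h\circ X_j-h$ has constant sign, telescoping over a finite stay $J$ gives
\begin{equation}
\sum_{k\in J}|\epsilon(z_k)|\leq C+o(1)\sum_{k\in J}u_k\qquad\text{for each }\epsilon\in I_j.\label{eq:tele}
\end{equation}
Next, let $F_z$ be a $K$-definable family of uniformly bounded $1$-Lipschitz functions on a fixed compact set. Then
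\begin{equation}
\max|F_{z_{k+1}}-F_{z_k}|\leq\epsilon(z_k)+o(u_k)\qquad\text{for some }\epsilon\in I_j.\label{eq:neckmotion}
\end{equation}
Indeed, $\max|F_{X_jz}-F_z|\in I_j$, as in \eqref{eq:motion}. Also $\max|F_{(k,tr)}-F_{(k,r)}|=o(|t-1|)$, uniformly for $t$ in a compact subinterval of $(0,\infty)$. Otherwise we could choose a violating $t$ and point $p$ with coordinates in $E$, and \eqref{eq:neck} for the bounded elements $p$ and $F(p)$ would give a contradiction.

\step{Step 4: the order of the recursions.}
Divide the indices into consecutive groups, starting from $1$. The group with first index $i$ consists of those $j\geq i$ with $(f_j-f_i)/r^2\in I_i$. If the next group begins at $j$, put
\[
s=\tfrac12(f_{j-1}+f_j),\qquad\beta=(f_j-f_{j-1})/r^2.
\]
Then $\beta\notin I_i$, so every element of $I_i$ is $o(\beta)$. By \eqref{eq:branch}, $|\nabla G_z|\geq c\beta$ where $\bar\phi(rw)=s$. Suppose that $\sigma=(\bar\phi(y_k)-s(z_k))/r_k^2\geq0$. For the index $i$, \eqref{eq:radial} gives $u_k\leq C(v_k+\beta+\sigma)$. By \eqref{eq:neckmotion}, the set $\{w:\bar\phi(rw)\leq s\}$ moves by $o(v_k+\beta+\sigma)$ from $z_k$ to $z_{k+1}$. Lemma \ref{lem:step}(b) shows that $\bar\phi(y)>s$ at time $k+1$. So during a stay each separating level $s$ is crossed at most once, and only upwards.

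Now let $J$ be a finite stay with no crossing. The $f_j$ nearest to $\bar\phi(y_k)$ can be taken in a single group, with first index $i$. By \eqref{eq:branch} and \eqref{eq:radial}, there is a positive $\epsilon_0\in I_i$ with
\[
u_k+|\bar\phi(y_k)-f_i(z_k)|/r_k^2\leq C(v_k+\epsilon_0(z_k)).
\]
By \eqref{eq:neckmotion}, the graphs $\Gamma$ associated with $G_z$ move by at most $\epsilon_1(z_k)+o(v_k)$, for a positive $\epsilon_1\in I_i$. Take $\tau=C\epsilon_1$ and apply \eqref{eq:neckmotion} to $\chi$. Lemma \ref{lem:step}(a) gives
\[
V_{z_{k+1}}(w_{k+1})\leq V_{z_k}(w_k)-cv_k+\epsilon_2(z_k),\qquad\epsilon_2\in I_i.
\]
Sum over $J$, use \eqref{eq:tele} for $\epsilon_0$ and $\epsilon_2$, and absorb the $o(1)$ terms. This yields $\sum_J(v_k+\epsilon_0(z_k))\leq C$.

Keep only the first index of each group, and write $F_j=f_j'/r$. We have shown that on every stay there are a non-decreasing index $j=j(k)$ and numbers $\nu_k$ with
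\begin{equation}
|\bar\phi(y_k)-f_j(z_k)|\leq\nu_kr_k^2,\qquad\Big|\frac{r_{k+1}}{r_k}-F_j(z_k)\Big|\leq\nu_k,\qquad\sum\nu_k\leq C,\label{eq:model}
\end{equation}
where $C$ does not depend on the stay.

\step{Step 5: each recursion rises or falls.}
Call $j$ \emph{rising} if $F_j\geq\theta_\delta$ for some $\delta\in D$, and \emph{falling} if $F_j\leq\theta_\delta$ for some $\delta\notin D$. Suppose that $F=F_j$ is neither. Then $\theta_\delta>F$ for $\delta\in D$, and $\theta_\delta<F$ for $\delta\notin D$. So $F\asymp1$, and $F\notin K$ by Lemma \ref{lem:field}(d). Applying \eqref{eq:prep} to the inverse function of $F$ gives
\[
r\asymp b\varrho^q,\qquad\varrho=|F-a|,\qquad a,b\in K.
\]
As $r$ is comparable to no element of $K$, the same holds for $\varrho$, and $q\neq0$. Hence $\varrho=o(1)$, and $a=\theta_\kappa$ for a scale $\kappa$. Call a scale \emph{near} if it lies on the same side of $r$ as $\kappa$, and \emph{far} otherwise. Let $\pm$ be the sign of $F-a$, and put $\alpha(\delta)=\pm(\theta_\delta-a)$. Then $\delta$ is near exactly when $\alpha(\delta)<\varrho$. Also, $\alpha(\delta)$ is positive and non-summable exactly when $(\delta/\kappa)^{\pm1}\to\infty$.

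Suppose first that some near $\delta_1$ has this last property, and take a far $\delta_2$. The values $\alpha_i=\alpha(\delta_i)$ enclose $\varrho$, so $\alpha_1=o(\alpha_2)$, and the scales $b\alpha_1^q$, $b\alpha_2^q$ enclose $r$. Let $\omega\to0$ be the ratio of the smaller $\delta_i$ to the larger. By Lemma \ref{lem:field}(b), $\omega^t\alpha_2$ is summable, so $\omega^t=o(\alpha_1/\alpha_2)$ for every rational $t>0$. Replace each $\delta_i$ by the new scale on its side of $r$, if that is closer to $r$. The new pair has the same properties, and its ratio $\omega'$ satisfies $\log\omega'=o(\log\omega)$. This can be repeated forever within one finitely generated shift-closed subfield, contradicting Lemma \ref{lem:field}(c).

In the remaining case, $\kappa/\zeta<r<\kappa\zeta$ for every scale $\zeta\to\infty$, and by Lemma \ref{lem:field}(d) a scale is less than $\varrho$ exactly when it is summable. Put $b_1=(\kappa/b)^{1/q}$. Then $b_1/\zeta<\varrho<b_1\zeta$, so $b_1/\zeta$ is summable and $b_1\zeta$ is not, for every such $\zeta$. This contradicts the Abel--Dini theorem. If $b_1$ is not summable, take for $\zeta$ its partial sums, and if it is, take its tail sums to the power $-1/2$. These lie in $K$ by Lemma \ref{lem:field}(d).

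\step{Step 6: the contradiction.}
Fix a neck on which the $f_j$ are ordered and $C^1$, the rising indices have $F_j\geq\theta_{\delta_1}$, and the falling ones have $F_j\leq\theta_{\delta_2}$, where $\delta_1\in D$ and $\delta_2\notin D$. Choose a bounded $\delta\in D$ in this neck with $\theta_\delta\leq\theta_{\delta_1}$. The upper edge of the neck will do if it is $o(\delta_1)$, and a small multiple of $\delta_1$ otherwise. Let $\beta=\theta_\delta-\theta_{\delta_2}$, take $g$ from \eqref{eq:pin}, and put
\[
h_j(r)=f_j(r)-\tfrac12\theta_\delta r^2.
\]
Then $h_j'\geq0$ for rising $j$, and $h_j'\leq-\beta r$ for falling $j$. Call $j$ \emph{high} if $h_j(\delta)\geq g-\beta\delta^2/8$, and \emph{low} otherwise. The high indices come after the low ones. Call $j$ \emph{misplaced} if it is low and rising, or high and falling.

Pass to a smaller neck, on which $r\leq\delta/4$ and, by \eqref{eq:neck}, $|h_j(2r)-h_j(r)|\geq cr^2|F_j-\theta_\delta|$. As above, we may choose its lower edge $\delta_-$ with $\theta_{\delta_-}\geq\theta_{\delta_2}$. For misplaced $j$, integrating $h_j'$ over $[r,2r]$ and $[2r,\delta]$ gives
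\[
|h_j(r)-g|\geq cr^2|F_j-\theta_\delta|+\beta\delta^2/8.
\]
On the other hand, \eqref{eq:pin} and \eqref{eq:model} give $|h_{j(k)}(r_k)-g|\leq\nu_kr_k^2+o(\beta\delta^2)$. So whenever $j(k)$ is misplaced and $k$ is large,
\begin{equation}
|F_j(z_k)-\theta_\delta|+\beta\delta^2/r_k^2\leq C\nu_k.\label{eq:misplaced}
\end{equation}

If $j(k)$ is high, it is rising or misplaced for the rest of the stay, so $\Delta\log(|y|/\delta)\geq-C\nu_k$. From then on $|y|/\delta$, and hence $|y|/\delta_-$, can drop by at most a fixed factor $A$. If also $|y|\geq A\delta_-$ at that time, the stay never ends, which contradicts $y=o(\delta)$. Therefore $j(k)$ is low at all late times with $|y|\geq A\delta_-$.

Fix $A'>A$. By Lemma \ref{lem:field}(b), $\theta_\delta-\theta_{\delta_-}=o(\beta\delta^2/\delta_-^2)$. A low index is falling or misplaced. So at late times with $A\leq|y|/\delta_-\leq A'$ we have $\Delta\log(|y|/\delta_-)\leq C\nu_k$, with $C$ independent of $A'$. A single step from below $A$ reaches at most $CA$. Thus, for $A'$ large, $|y|/\delta_-$ cannot climb from below $A$ to above $A'$ at late times. It is unbounded, because $\delta_-\notin D$, so it is eventually at least $A$.

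There is then a single infinite stay, on which $j(k)$ is eventually constant and low. It is not misplaced, by \eqref{eq:misplaced}, since $\beta$ is not summable. So it is falling, and \eqref{eq:model} gives $y=O(\delta_2)$. This contradicts $\delta_2\notin D$. \qed

\pf{Lemma \ref{lem:limit}}
Suppose $x\notin K^m$. Let $\DD$ be the set of scales $\delta$ with $x-\bar x=O(\delta)$ for some $\bar x\in K^m$. Adding to $\bar x$ the leading term from Lemma \ref{lem:leading}, and applying that lemma again, we find for each $\delta\in\DD$ some $\delta'=o(\delta)$ in $\DD$. Call a sequence \emph{tiny} if it is $O(\delta)$, or equivalently $o(\delta)$, for all $\delta\in\DD$. By Lemma \ref{lem:leading}, no $x-\bar x$ is tiny. In this proof $\delta,\delta',\delta_0,\ldots$ denote sufficiently small elements of $\DD$.

\step{Step 1: a manifold of least dimension.}
Comparing $x$ with its approximations shows that its distance to a $K$-definable set is either tiny or at least some $\delta$. Let $n$ be the least dimension of a $K$-definable set at tiny distance from $x$. Then $1\leq n\leq m$. Up to a set of lower dimension, such a set is a finite union of $C^3$ graphs with bounded slope over open subsets of coordinate $n$-planes. One of these graphs is at tiny distance from $x$, and its frontier is not. Permute the coordinates and write it as the image of $s(v)=(v,\ldots)$, with $v\in\RR^n$ and $Ds$ bounded. Taking nearest points, we get
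\[
x=s(u)+N(u)y,\qquad y\in\RR^{m-n}\text{ tiny},
\]
where the columns of $N$ are a $K$-definable $C^2$ orthonormal normal frame.

Choose $u_\delta\in K^n$ with $u-u_\delta=o(\delta)$, and let $B_\delta$ be the ball of radius $\delta$ about $u_\delta$. Every $K$-definable $Y\subset\RR^n$ of dimension less than $n$ misses some $B_\delta$. Otherwise $u$ is at tiny distance from $Y$. Add the boundary of the domain of $s$ to $Y$, and follow the segment from $u$ to the nearest point of $\overline Y$. This shows that $x$ is at tiny distance from $s(\overline Y)$ or from the frontier of the graph, contrary to the choice of $n$.

Applying this to boundaries, we see that each $K$-definable set contains or misses some $B_\delta$. So the values $F(u)$ of $K$-definable functions form a field of sequences $E$, and any $K$-definable relation that holds at $u$ holds on some $B_\delta$. Functions are evaluated at $u$ unless stated otherwise. By \eqref{eq:logder} in each coordinate, each $F\in E$ satisfies
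\begin{equation}
|\nabla F|\leq|F|/\delta\quad\text{on }B_\delta,\text{ for all small }\delta.\label{eq:reg}
\end{equation}
In particular, each non-zero element of $E$ is asymptotic to an element of $K$.

Let $F^+$ denote $F$ with shifted parameters, and put $\xi_\delta(v)=u_\delta^++\theta_\delta(v-u_\delta)$. Lemma \ref{lem:field}(e), in the coordinates $(v-u_\delta)/\delta$, shows that
\begin{equation}
F^+(\xi_\delta)=F+\sm\quad\text{if }|F|+\delta|\nabla F|\text{ is bounded on }B_\delta.\label{eq:transport}
\end{equation}
Apply this to $Ds$, to $(v-u_{\delta_0})/\delta_0$ for $\delta_0\geq\delta$, and to $(s-s(u_\delta))/\delta$. Combine the last with Lemma \ref{lem:scale} for $\bar x=s(u_\delta)$. We obtain
\begin{equation}
Ds^+(\xi_\delta)=Ds+\sm,\qquad\xi_\delta=\xi_{\delta_0}+\delta_0\sm,\qquad\nabla\phi(x)=s^+(\xi_\delta)+\theta_\delta Ny+\delta\sm.\label{eq:approx}
\end{equation}

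\step{Step 2: a reduced potential.}
We claim that a single $g\in E$ satisfies
\begin{equation}
\nabla g=Ds^Ts^+(\xi_\delta)+\delta\sm\qquad\text{for arbitrarily small }\delta.\label{eq:potential}
\end{equation}
Suppose that $n=m$, or that for each $\delta$ some $\delta'/\delta$ is summable. Then $y=\delta\sm$ for all $\delta$, and $g=\phi\circ s$ works by \eqref{eq:approx}.

Otherwise there is $\delta_0$ such that $\delta_0\epsilon$ is tiny for every summable $\epsilon\in E$. Decrease $\delta_0$ so that $|D^2s|,|DN|\leq1/\delta_0$ on $B_{\delta_0}$, and set
\[
P(v)=s^+(\xi_{\delta_0}(v)),\qquad\Phi(v,y)=\phi(s(v)+N(v)y)-\langle P(v),N(v)y\rangle.
\]
For $\delta\leq\delta_0$, the segment from $\xi_\delta(u)$ to $\xi_{\delta_0}(u)$ has tiny length, and $Ds^+=Ds(u)+\sm$ along it. Since $N^TDs=0$, this gives $N^T(s^+(\xi_\delta)-P)=\delta\sm$. Next,
\[
\partial_{v_i}\Phi=\langle\partial_is,\nabla\phi(x)\rangle+\langle\partial_iN\,y,\nabla\phi(x)-P\rangle-\theta_{\delta_0}\langle\partial_is^+(\xi_{\delta_0}),Ny\rangle.
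\]
The last two terms are $|y|\sm$, by \eqref{eq:approx} for $\delta_0$ and the identity $\langle\partial_iN\,y,Ny\rangle=0$. Therefore
\begin{equation}
\partial_y\Phi=\theta_\delta y+\delta\sm,\qquad\partial_v\Phi=Ds^Ts^+(\xi_\delta)+\delta\sm.\label{eq:Phi}
\end{equation}

Apply Lemma \ref{lem:ineq}(b) to $y\mapsto\Phi(v,y)-\frac12\theta|y|^2$, with $v$ and $\theta$ as parameters. It gives finitely many $K$-definable functions $g^j(v,\theta)$ with
\[
\min_j\big|\Phi(u,y)-\tfrac12\theta_\delta|y|^2-g^j(u,\theta_\delta)\big|=|y|\delta\sm.
\]
The minimizing index may depend on $k$. The sets $\{k\geq k_0:|\epsilon_k|\leq\beta_k\}$, with $\epsilon$ any summable sequence and $\beta$ a non-summable scale, have the finite intersection property. Fix an ultrafilter $\mathcal U$ containing them. An element of $E$ that is bounded by a summable sequence on a set in $\mathcal U$ is then summable. For each $\delta$, one index is minimizing on a set in $\mathcal U$, and a single $j$ serves for arbitrarily small $\delta$. For the rest of this step we use only such $\delta$, at most one from each $\asymp$ class. Write $g_\delta=g^j(\cdot,\theta_\delta)\in E$.

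Apply Lemma \ref{lem:ineq}(a) to $\Phi-\frac12\theta_\delta|y|^2-g_\delta$ in each variable $v_i$. The exceptional set misses some $B_{\delta'}$, so on a set in $\mathcal U$ we have $\partial_v\Phi-\nabla g_\delta=(|y|/\delta')\delta\sm$. Hence $g_\delta$ satisfies \eqref{eq:potential} for its own $\delta$. Let
\[
J_\delta=\{F\in E:\ F/(\delta\delta'')\text{ is summable for all }\delta''\in\DD\}.
\]
This is a convex subgroup of $E$, and its elements have gradient $\delta\sm$ by \eqref{eq:reg}. For $\delta'=o(\delta)$, \eqref{eq:Phi} gives $(\theta_\delta-\theta_{\delta'})y=\delta\sm$. So $g_\delta-g_{\delta'}=|y|\delta\sm$ on a set in $\mathcal U$, and $g_\delta-g_{\delta'}\in J_\delta$. The cosets $g_\delta+J_\delta$ are thus nested, and any common point satisfies \eqref{eq:potential}.

Suppose there is no common point. Then $\theta\mapsto g^j(u,\theta)$ is $C^1$ with non-zero derivative on an interval containing $\theta_\delta$ for all small $\delta$. Each $a\in E$ lies outside some $g_{\delta_1}+J_{\delta_1}$, and then $g_\delta-a\sim g_{\delta_1}-a$ for all smaller $\delta$. Apply \eqref{eq:prep} with $t=g^j(u,\theta)$ as the variable. It follows that each $E$-definable function of $\theta$ is constant up to a bounded factor on $[\theta_\delta,\theta_{\delta_1}]$, for $\delta_1$ small enough and all smaller $\delta$.

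In particular $|\partial_\theta g^j|\asymp\rho^2$ there, for a scale $\rho$. Since $\rho^2(\theta_\delta-\theta_{\delta'})\in J_\delta$ and $\theta_\delta-\theta_{\delta'}$ is not summable, $\rho$ is tiny. Using the function $\theta-\theta_\rho$ as well, and then Lemma \ref{lem:field}(b), we get
\[
|g_{\delta_1}-g_\delta|\leq C\rho^2(\theta_{\delta_1}-\theta_\rho)\leq C\rho^2(\theta_\delta-\theta_\rho)=\rho\delta\sm.
\]
So $g_{\delta_1}$ is a common point after all. This proves the claim.

\step{Step 3: the reduced iteration.}
Put $S=Ds^TDs\geq I$. For small $\delta_0$, the map $v\mapsto Ds(u)^Ts^+(v)$ has derivative $S+o(1)$ on the shifted ball $B_{\delta_0}^+$. By \eqref{eq:potential} and the inverse function theorem, the equation $Ds^Ts^+(\xi)=\nabla g$ has a unique solution $\xi$ in that ball. This defines a $K$-definable map $\xi$ near $u$. By \eqref{eq:potential} and \eqref{eq:approx},
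\begin{equation}
\xi=\xi_\delta+\delta\sm\qquad\text{for all small }\delta.\label{eq:xi}
\end{equation}
So $\xi(u)-u^+$ is tiny, and $XF=F^+\circ\xi$ defines a field homomorphism $E\to E$. By \eqref{eq:reg}, \eqref{eq:transport} and \eqref{eq:xi}, $XF-F$ is summable when $F$ is bounded. Hence $XF/F=\theta_\kappa+\sm$ when $F$ is asymptotic to a scale $\kappa$.

The element $s^+(\xi)-\nabla\phi(s)$ of $E^m$ is tiny, so its derivative is $o(1)$. Thus $H=D\xi$ is bounded. Differentiating the equation for $\xi$ gives
\[
Ds^TDs^+(\xi)\,H=D^2g-\textstyle\sum_is_i^+(\xi)D^2s_i=:\Sigma.
\]
So $H=S^{-1}\Sigma+\sm$, with $\Sigma$ bounded and symmetric.

\step{Step 4: the reduced iteration is almost affine.}
Let $b=|DH|\in E$. We claim that $b\delta$ is summable for some $\delta$. Suppose not. By \eqref{eq:reg} and \eqref{eq:xi}, for each $\delta$ there are $\delta'$ and a summable $\epsilon\in E$ with $|H-\theta_\delta I|\leq\delta\epsilon/\delta'$. As $\epsilon=o(b\delta')$, we get $H-\theta_\delta I=o(b\delta)$. Choose an entry $h$ of $H$ with $|\nabla h|\asymp b$. By \eqref{eq:reg},
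\begin{equation}
\text{no }\kappa\in K\text{ satisfies }h-\kappa=o(b\delta)\text{ for all }\delta.\label{eq:nokappa}
\end{equation}
Taking $\kappa=0$ shows that $h$ is a diagonal entry, so $h-\theta_\delta=o(b\delta)$.

Let $E_0$ be generated by $u$ and a finitely generated shift-closed subfield of $K$ containing $k$ and the parameters of $\xi$. It contains $h$ and $b$ and is closed under $X$. By Lemma \ref{lem:field}(c), there is a positive $\omega\to0$ in $E_0$ such that every element of $E_0$ tending to $0$ is $O(\omega^t)$ for some $t>0$. Put $\sigma=|X\omega/\omega-1|$. By Lemma \ref{lem:field}(b), $\sigma$ is not summable, but every element of $E_0$ which is $o(\sigma)$ is summable. In particular $\sigma=O(1/k)$. Consider
\[
a=h-\frac{X(\sigma/b)}{\sigma/b}\in E_0.
\]
For small $\delta$ we have $b\delta=o(1)$, by \eqref{eq:reg}. One of $\sigma/(b\delta)$ and its reciprocal is bounded. The map $X$ changes that one by a summable amount, which is $o(\min(\sigma,b\delta))$. So $X$ multiplies $\sigma/(b\delta)$ by $1+o(\max(\sigma,b\delta))$, and $a=o(\max(\sigma,b\delta))$. If the maximum is $\sigma$, then $a$ is summable. In both cases $a=o(b\delta)$. Since $X(\sigma/b)/(\sigma/b)$ differs from an element of $K$ by a summable amount, this contradicts \eqref{eq:nokappa}.

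\step{Step 5: an exact orbit.}
We use the fixed point method of Perron and Levinson; see \cite{BL}. Let $A$ be the value of $S^{-1}\Sigma$ at a point of $K^n$ close to $u$. By Steps 3 and 4, $D\xi=A+\sm$ uniformly on some $B_{\delta_0}$. By the spectral theorem, $A=T\operatorname{diag}(\alpha_i)T^{-1}$, where $\alpha_i$ and the entries of $T$ and $T^{-1}$ are bounded elements of $K$. In particular $\Delta T$ is summable. Call $i$ \emph{stable} if $|\alpha_i|\leq\theta_\delta$ for all $\delta\in\DD$. For the other $i$ and all small $\delta$, the sequence $\prod_{j<k}|\alpha_{i,j}|/\delta_k$ eventually increases to infinity.

For small $\delta$, solve $z^+=\operatorname{diag}(\alpha_i)z+e$ by summing the stable components forwards from a late time $k_0$ and the others backwards from infinity. This gives
\begin{equation}
\sup_{k\geq k_0}|z_k|/\delta_k\leq C\sum_{k\geq k_0}|e_k|/\delta_k.\label{eq:green}
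\end{equation}
Choose $v\in K^n$ with $v-u=o(\delta)$, so close to $u$ that \eqref{eq:xi} holds at $v$ for this $\delta$. By Lemma \ref{lem:field}(a), $v^+=\xi_\delta(v)+\delta\sm=\xi(v)+\delta\sm$. Substituting $\tilde u=v+Tz$ into $\tilde u^+=\xi(\tilde u)$ yields $z^+=\operatorname{diag}(\alpha_i)z+e(z)$, where $e(0)=\delta\sm$ and the Lipschitz constants of $e$ are summable. By \eqref{eq:green} and the contraction principle, there is an orbit $\tilde u_\delta$ of $\xi$ with $\tilde u_\delta-u=O(\delta)$.

Fix $\delta$, and let $\delta'=o(\delta)$. The difference $z=T^{-1}(\tilde u_\delta-\tilde u_{\delta'})$ is $O(\delta)$ and solves a linear system $z^+=(\operatorname{diag}(\alpha_i)+\sm)z$. So it solves the corresponding summed equation, with its own stable components prescribed at a late time. That equation is a contraction for both weights $\delta$ and $\delta'$, so by uniqueness $z=O(\delta')$. Hence $\tilde u_\delta-u$ is tiny.

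It follows that $\tilde u_\delta$ eventually lies in every $B_{\delta'}$. By Step 1, $K$ and $\tilde u_\delta$ generate a field of sequences whose non-zero elements are asymptotic to elements of $K$. Since $\tilde u_\delta^+=\xi(\tilde u_\delta)$, this field is admissible. By maximality $\tilde u_\delta\in K^n$. Then $\bar x=s(\tilde u_\delta)\in K^m$ and $x-\bar x$ is tiny, a contradiction. \qed

\pf{Theorem \ref{the:convex}}
As the run never stops, $x_k$ and $\Delta x_k=-\eta\nabla\ell(W_k)$ never vanish.

Suppose first that $x$ is exponentially small. Choose $\vartheta<1$ with $x=o(\vartheta^k)$, such that $\vartheta^2$ is not an eigenvalue of $M^2$. As in \eqref{eq:three}, the sequence $|x_k|^2\vartheta^{-2k}$ is eventually convex. It tends to $0$, so it decreases. Let $x'$ be the component of $x$ in the eigenspaces of $M$ with eigenvalue at least $1$. Then $|x'^+|\geq|x'|-C|x|^2$, so $|x_k'|\leq C\sum_{i\geq k}|x_i|^2=O(|x_k|^2)$. The remaining eigenvalues $\mu_i=1-\eta\lambda_i$ lie in $(-1,1)$, and there $\lambda_i>0$. In the corresponding orthonormal coordinates $x^{(i)}$,
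\[
(-\Delta)^j\gamma=\tfrac12\sum_i\lambda_i(1-\mu_i^2)^j(x^{(i)})^2+o(|x|^2)>0.
\]
Likewise $|\Delta x^+|\leq(\max_i|\mu_i|+o(1))|\Delta x|$ and $Q(W_k)\geq\min_i\lambda_i-o(1)$. This proves (a) and (b) in this case.

Now suppose that $x$ is not exponentially small, and take $\bar x\in K^m$ exponentially close to $x$ by Theorem \ref{the:field}. Call a scale \emph{slow} if it tends to $0$ and is not exponentially small. By Lemma \ref{lem:field}(a), a slow scale dominates every exponentially small sequence. If $a$ is slow then so is $-\Delta a$, since $a$ is its tail sum. For the same reason $\bar v=|\Delta\bar x|$ is slow.

Since $\eta\Lambda<2$, Taylor's formula gives $\gamma\geq-\Delta\gamma\geq c|\Delta x|^2$. So $\bar\gamma=\ell(W^*+\bar x)-\ell(W^*)\in K$ is slow, and hence so is each $(-\Delta)^j\bar\gamma$. These differ from $(-\Delta)^j\gamma$ by exponentially small amounts, so $(-\Delta)^j\gamma>0$.

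The scale $\bar v$ is summable, so $k\bar v$ decreases to $0$. For $v=|\Delta x|$ we conclude that
\[
v=o(1/k),\qquad v^+/v\leq1-(1-o(1))/k,
\]
which completes (a). Since $\Delta x^+=(I-\eta\mathbf{H}(\ell)(W_k))\Delta x+O(v^2)$,
\[
\eta Q(W_k)=1-\frac{\langle\Delta x^+,\Delta x\rangle}{v^2}+O(v)\geq1-\frac{v^+}{v}-o(1/k)\geq\frac{1-o(1)}{k}.
\]
Bounded elements of $K$ converge, so the directions of $\bar x$ and $\Delta\bar x$ converge, and so do those of $x$ and $\Delta x$. As $v^+/v\to1$, the same identity gives $Q(W_k)\to0$. This proves (b) and (c) in this case. Finally, if $\eta\Lambda<1$ then $x\in K^m$, and (c) is immediate. \qed

\pf{Corollary \ref{cor:net}}
(a) The sublevel set is compact. Let $W$ be a non-critical point in it. As long as the segment $W-t\nabla\ell_\lambda(W)$, $0<t\leq\eta$, stays in this set, the loss on it is at most
\[
\ell_\lambda(W)-t(1-tL/2)|\nabla\ell_\lambda(W)|^2<\ell_\lambda(W).
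\]
So the segment never leaves the set. The iterates are therefore bounded and satisfy $-\Delta\ell_\lambda(W_k)\geq c|\nabla\ell_\lambda(W_k)||\Delta W_k|$, with strict decrease unless they stop. For an analytic function, every such sequence converges \cite{AMA}. At the limit $\Lambda\leq L$, so Theorems \ref{the:nonosc} and \ref{the:convex} apply.

(b) With the pattern fixed, the network is a polynomial in $W$ and the loss is analytic. The late iterates are gradient descent iterates of this analytic function. \qed

\end{document}
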